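# Maximum Likelihood Degrees of Gaussian Latent Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the maximum likelihood degree of the Gaussian latent tree model on any tree without vertices of degree two, where each vertex carries one scalar variable and exactly the leaves are observed. The answer is an explicit recursion on three univariate polynomials. Its leading coefficients recover the reciprocal maximum likelihood degrees of Brownian motion tree models. We solve the recursion for trivalent caterpillars and for stars. In particular, one-factor analysis with $n\ge4$ variables has maximum likelihood degree $(3^n-6n-1)/2$.

*MSC:* 62R01, 14C17, 62H25. *Keywords:* latent tree model, maximum likelihood degree, Euler obstruction.

## 1. Introduction

Let $T$ be a tree with $n\ge 3$ leaves, edge set $E(T)$ and no vertex of degree two. Consider the centered nondegenerate Gaussian vectors indexed by the vertices of $T$ whose concentration matrices are supported on the diagonal and the edges. The *Gaussian latent tree model* $\mathcal M_T$ consists of their marginal distributions on the leaves. A star gives factor analysis with one factor. A trivalent caterpillar gives a Gaussian hidden Markov chain with time-dependent coefficients.

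Correlations in this model multiply along paths [17]. Hence the Zariski closure $X_T\subset\mathbb S^n$ of its covariance matrices is the closure of the set of complex symmetric matrices with arbitrary diagonal and off-diagonal entries
$$\prod_{e\text{ on the path from }i\text{ to }j}t_e .$$
It has dimension $n+|E(T)|$. The concentration matrix of the leaves is a Schur complement. Up to a sign and a diagonal scaling, its off-diagonal entries are the conditional covariances of the hidden neighbors of the leaves, which are again path products. So $X_T$ is also the closure of the set of concentration matrices $K$ of the model. For a sample covariance matrix $S$, the log-likelihood is
$$\ell(K)=\log\det K-\operatorname{tr}(SK).$$

**Definition 1.1 (ML-degree).** For an irreducible cone $Z\subset\mathbb S^n$, let $\operatorname{mld}(Z)$ be the number of invertible smooth points of $Z$ at which $\ell|_Z$ is critical, for general $S$. The *maximum likelihood degree* of $\mathcal M_T$ is $\operatorname{mld}(\mathcal M_T)=\operatorname{mld}(X_T)$.

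**Remark 1.2.** We count complex matrices, rather than parameter vectors. Maxima on the boundary of the real model, known as Heywood cases, are not counted.

The off-diagonal part of $X_T$ is the toric variety that Sturmfels, Uhler and Zwiernik [18] attach to the Brownian motion tree model, which is a linear covariance model. Boege, Coons, Eur, Maraj and Röttger [2] used its toric fiber product structure to show that the Brownian model has reciprocal ML-degree $\prod_v(2^{d_v}-d_v-1)$, where $d_v$ runs over the out-degrees of the internal vertices. The ordinary ML-degree of Brownian star models was found in [4]. The nonlinear model $\mathcal M_T$ has been studied through its defining inequalities [17, 9] and the EM algorithm [5], and its likelihood equations were solved by computer for the star with four leaves [7]. To our knowledge, no formula for its ML-degree was known, even for stars.

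Our formula uses polynomials $f\in\mathbb Z[u]$, viewed as rational functions of $h=1/u$. Thus $f(\infty)$ is the constant term, and $f'$ is the derivative in $h$. For a rational function $f$ of $h$, let $[f]$ be its polar part and $\operatorname{Res}f$ its residue at $h=0$. Put
$$\bar f(h)=f(-1-h),\qquad k=1+2h .$$

Root $T$ at any leaf. We attach a triple $(p_v,q_v,r_v)$ of polynomials to each other vertex $v$. A leaf receives $(-1-u,\;u,\;-1-u)$. If $v$ has children $c=1,\dots,d$, set
$$P=\prod_c p_c,\qquad Q=\sum_c q_c\prod_{j\ne c}p_j,\qquad R=\prod_c r_c,\qquad W=\prod_c(p_c-q_c).$$
Define $P_c,Q_c,R_c,W_c$ in the same way with the child $c$ omitted, and let $\gamma_c=R_c'(-1)$. Then
$$[p_v]=\Big[P-\frac{Q+W}{k}+\sum_c\Big(\big(p_c+\tfrac{q_c}{k}\big)\bar P_c+\big(q_c+\tfrac{p_c}{k}\big)\bar Q_c+\tfrac{p_c-q_c}{k}\,\bar W_c+\gamma_cp_c\Big)\Big],\tag{1}$$
$$q_v=\Big[Q-\frac{P-W}{k}+\sum_c\Big(\big(q_c+\tfrac{p_c}{k}\big)\bar P_c-\tfrac{p_c-q_c}{k}\,\bar W_c+\gamma_cq_c\Big)\Big],\tag{2}$$
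$$[r_v]=\Big[\big(1-\tfrac1k\big)R+\sum_c\Big(\big(1+\tfrac1k\big)r_c\bar R_c+\gamma_cr_c\Big)\Big]+\alpha\cdot\begin{cases}u^2+2u&\text{if }d=2,\\ u&\text{if }d\ge3.\end{cases}\tag{3}$$
The number $\alpha$ and the constant terms of $p_v$ and $r_v$ are fixed by
$$\operatorname{Res}r_v=\operatorname{Res}p_v,\qquad r_v(-1)=0,\qquad p_v(\infty)=r_v(\infty).\tag{4}$$

**Theorem 1.3.** *Let $o$ be the neighbor of the root of $T$. Then*
$$\operatorname{mld}(\mathcal M_T)=(-1)^{n+|E(T)|}\big(q_o(-1)-p_o(-1)\big).$$
*In particular, the ML-degree can be computed with $O(n^3)$ arithmetic operations.*

For example, take the tree of [2, Figure 1], whose two internal vertices each carry three leaves. The vertex farther from the root has the triple
$$(4u^3-7u^2+2u+4,\ \ -4u^3+11u^2-4u,\ \ -2u^2+2u+4).$$
One more step gives
$$p_o=-16u^5+72u^4-126u^3+174u^2-100u-108,$$
$$q_o=16u^5-88u^4+178u^3-246u^2+220u.$$
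The ML-degree is $1128$. The leading coefficient $16$ is the reciprocal ML-degree computed in [2], and Remark 5.2 recovers the whole product formula in this way.

**Corollary 1.4.**

(a) *One-factor analysis with $n\ge4$ variables has ML-degree $(3^n-6n-1)/2$.*

(b) *Let $M_n$ be the ML-degree for the trivalent caterpillar with $n$ leaves, and let $s=(1-z-\sqrt{1-6z+z^2})/(2z)$ be the generating function of the large Schröder numbers. Then*
$$\sum_{n\ge3}M_nz^{n-3}=\frac{s\,\big((1-z)^2+z^2s\big)}{(1-z)^2-z^2s^2}=1+2z+8z^2+36z^3+164z^4+\cdots .$$

For the star with four leaves we obtain $28$. Counting both signs of the factor loadings and the zero loading gives the $57$ solutions found in [7]. The table lists all trees with four to six leaves, each described by one side of each internal edge.

| $n$ | tree: ML-degree |
|---|---|
| 4 | star: 28;  {12}: 2 |
| 5 | star: 106;  {12}: 42;  {12, 45}: 8 |
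| 6 | star: 346;  {12}: 170;  {123}: 1128;  {12, 56}: 74;  {12, 123}: 164;  {12, 123, 56}: 36;  {12, 34, 56}: 26 |

The proof starts from the expression of a Gaussian ML-degree as a weighted Euler characteristic [6, 16]. Rodriguez and Wang [15] used Euler obstructions in a similar spirit for a discrete latent class model. Section 2 develops a calculus for such Euler characteristics. Section 3 finds the weights on the singular strata, where the matrix is block diagonal. Section 4 identifies $p_v,q_v,r_v$ with characteristic classes of the subtree below $v$. Section 5 joins two subtrees along an edge and proves the results above.

## 2. Conic Functions

We write $\int\varphi$ for the integral of a constructible function against the Euler characteristic. Pushforward is integration over fibers, $\boxtimes$ is the external product, and $\mathbf 1\{\cdot\}$ is an indicator function. See [12] for background.

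Suppose that $\mathbb C^*$ acts on a variety, $\varphi$ is invariant, and $g$ is a regular function homogeneous of degree one. Put
$$\langle\varphi;g\rangle=\int_{g=0}\varphi-\int_{g=1}\varphi .$$
This can be evaluated fiber by fiber over any invariant map. The function $g_*\varphi$ equals $\langle\varphi;g\rangle\delta_0$ plus a constant, and constants form an ideal under additive convolution. Hence
$$\langle\varphi_1\boxtimes\varphi_2;\,g_1+g_2\rangle=\langle\varphi_1;g_1\rangle\langle\varphi_2;g_2\rangle .$$
For a coordinate $\kappa$ and a number $t$, we have $\langle\mathbf 1_{\mathbb C};t\kappa\rangle=\mathbf 1\{t=0\}$ and $\langle\mathbf 1_{\mathbb C^*};t\kappa\rangle=-\mathbf 1\{t\ne0\}$.

A constructible function $\varphi$ on a vector space $V$ is *conic* if it is invariant under scaling. It then induces a function on $\mathbb PV$. Its Fourier transform [3] is
$$\hat\varphi(\xi)=\langle\varphi;\xi\rangle=\varphi(0)-\int_{\mathbb PV\setminus\{\xi=0\}}\varphi,\qquad \xi\in V^* .$$
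Let $c_*$ be MacPherson's Chern class transformation, which commutes with proper pushforward [10] and external products [8]. With $H$ the hyperplane class of $\mathbb PV$, define the *class*
$$\operatorname{cl}(\varphi)=\varphi(0)+\sum_{j\ge0}\deg\big(H^j\cap c_*(\varphi|_{\mathbb PV})\big)\,u^{j+1}.$$
Its residue is $\int_{\mathbb PV}\varphi$, and its coefficient of $u^{\dim V}$ is the generic value of $\varphi$. We call $[\operatorname{cl}(\varphi)]$ the *projective class*. It is $u$ for a point of $\mathbb PV$ and $u^2+2u$ for a line. It is preserved by pushforward along a linear projection whose center misses the closure of the support in $\mathbb PV$. We use three known facts.

* **(C1)** One has $\operatorname{cl}(\varphi_1\boxtimes\varphi_2)=\operatorname{cl}(\varphi_1)\operatorname{cl}(\varphi_2)$ [1].
* **(C2)** On a projective variety, removing a general member $D$ of a base-point-free linear system multiplies $c_*(\varphi)$ by $1/(1+D)$. This follows from Bertini's theorem and the formula for $c_*$ on the complement of a normal crossing divisor.
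* **(C3)** Let $\psi$ be constructible on $\mathbb PV\times\mathbb C$. Its *nearby function* sends $z$ to the integral of $\psi(\cdot,\varepsilon)$ over a small ball around $z$, for much smaller $\varepsilon\neq0$. It commutes with proper pushforward and has the same Chern class as $\psi(\cdot,\varepsilon)$ for general $\varepsilon$ [19].

Call a space of linear forms *free* for $\varphi$ if it has no common zero on the closure of the support of $\varphi$, apart from the origin. The main result of this section explains the appearance of $\bar f$ and $k$.

**Proposition 2.1.** *Let $\varphi_1,\dots,\varphi_d$ be conic functions on $V_1,\dots,V_d$ with classes $f_1,\dots,f_d$, where $d\ge2$. Let $L_c\subset V_c^*$ be free for $\varphi_c$.*

(a) *Let $\beta$ be a fixed bilinear form plus a general element of $L_1\otimes L_2$. Then $x\mapsto\varphi_1(x)\,\hat\varphi_2(\beta(x,\cdot))$ has projective class $[f_1\bar f_2]$.*

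(b) *Let $t$ be a quadratic form on $\bigoplus V_c$, let $\omega\in\bigoplus_{i<j}L_i\otimes L_j$ be general, and let $f_c^\times$ be the class of $\varphi_c\mathbf 1\{t|_{V_c}\ne0\}$. Then $(\boxtimes_c\varphi_c)\,\mathbf 1\{t+\omega=0\}$ has projective class*
$$\Big[\big(1-\tfrac1k\big)\prod_cf_c+\sum_c\big(\tfrac{f_c}{k}-f_c^\times\big)\prod_{j\ne c}\bar f_j\Big].$$

*Proof.* By (C2), removing $\{\beta=0\}$ from $\mathbb PV_1\times\mathbb PV_2$ multiplies $c_*(\varphi_1\boxtimes\varphi_2)$ by
$$\frac1{1+H_1+H_2}=-\sum_{j\ge0}\frac{H_2^j}{(-1-H_1)^{j+1}}.$$
Pushing forward to $\mathbb PV_1$, we find that
$$x\mapsto\varphi_1(x)\int_{\mathbb PV_2\setminus\{\beta(x,\cdot)=0\}}\varphi_2\quad\text{has projective class}\quad\big[f_1\,(f_2(\infty)-\bar f_2)\big].\tag{5}$$
This proves (a).

For (b), first let $d=2$ and write $t=t_1+t_{12}+t_2$. We claim that the projective class in question is
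$$\big[\operatorname{cl}\big((\varphi_1\boxtimes\varphi_2)\mathbf 1\{\omega=0\}\big)-f_1^\times\bar f_2-\bar f_1f_2^\times\big].\tag{6}$$
The claim is bilinear in $\varphi_1,\varphi_2$, and it is clear if either is supported at the origin. By resolution of singularities, we may assume that $\varphi_i(0)=0$ and that $\varphi_i$ is the pushforward of $\mathbf 1_{U_i}$. Here $U_i$ is the complement of a simple normal crossing divisor in a projective manifold $M_i\to\mathbb PV_i$ on which $L_i$ has no base points, and $t_i$ vanishes everywhere or nowhere on $U_i$.

Consider the $\mathbb P^1$-bundle over $M_1\times M_2$ of points $a_1x_1+a_2x_2$. Let $\psi$ be the indicator function of $\{\varepsilon t+\omega=0,\ a_1a_2\ne0\}$ over $U_1\times U_2$. For general $\varepsilon$ it gives the desired class, because $\omega/\varepsilon$ is general. In the chart $(a_1,a_2)=(1,a)$ the equation is
$$\varepsilon t_1+a\zeta=0,\qquad\zeta=\omega+\varepsilon t_{12}+\varepsilon at_2 .$$
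By Bertini's theorem, near a zero of $\omega$ the functions $\zeta,a,\varepsilon$ and the equations of the boundary components are part of a coordinate system. We compute the nearby function.

* If $a\ne0$, solve for $\zeta$. The value is $\mathbf 1\{\omega=0\}$ over $U_1\times U_2$ and zero over the boundary.
* If $a=0$ and $\omega\ne0$, solve for $a$. The value is $\mathbf 1\{t_1\ne0\}$ over $U_1\times U_2$ and zero over the boundary.
* If $a=\omega=0$, then $t_1$ is zero or a monomial times a unit, and we absorb the unit into $a$. The circle acts freely on the local fiber by $(a,\zeta)\mapsto(\lambda a,\lambda^{-1}\zeta)$, so the value is zero.

The other chart is symmetric, so (C3) and (5) give (6).

For general $d$, apply (6) to $V_c$ and $\bigoplus_{j\ne c}V_j$. It shows that the difference between the two sides of (b) is unchanged when a quadratic form on $V_c$ is added to $t$. Add a general element of $\operatorname{Sym}^2L_c$ for each $c$. By (C2), the projective class becomes $[\frac{2h}{k}\prod f_c]$, and $f_c^\times$ becomes $[f_c/k]$. So the difference is zero. ∎

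We also need one explicit evaluation.

**Lemma 2.2.** *Let $t_0,\dots,t_m\in\mathbb C$, and let $N$ be the number of tuples $(\tau_i)$ with $\tau_i^2=t_i$ and $\tau_0\ne\tau_1+\dots+\tau_m$. On the torus $(\mathbb C^*)^{m+1}$,*
$$\Big\langle\mathbf 1\Big\{\sum\kappa_i^{-1}=0\Big\};\ \sum t_i\kappa_i\Big\rangle=(-1)^{m+1}\big(\mathbf 1\{t_0\cdots t_m\ne0\}-N/2\big).$$

*Proof.* Put $F=\sum\kappa_i^{-1}$ and $G=\sum t_i\kappa_i$. The map $\kappa\mapsto\kappa^{-1}+t\kappa$ pushes $\mathbf 1_{\mathbb C^*}$ to a constant minus $\sum_{\tau^2=t}\delta_{2\tau}$. So $(F+G)_*1$ is a constant plus $(-1)^{m+1}\sum_\tau\delta_{2\sum\tau_i}$. Its integral is zero, so its value at $0$ is $(-1)^mN$.

A scaling orbit meets $\{F+G=0\}$ in two points if $FG\neq0$, and otherwise in a set of Euler characteristic zero. Hence $\langle\mathbf 1\{F\ne0\};G\rangle=(-1)^{m+1}N/2$. Subtract this from $\langle1;G\rangle$. ∎

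## 3. Segre Products

Let $\operatorname{Eu}_Z$ be the local Euler obstruction of a variety $Z$. It is a local analytic invariant, it is multiplicative on products, and it equals $1$ at smooth points. These functions form a basis of the group of constructible functions [10].

For a holomorphic function $g$, let $\Phi_g\varphi(z)$ be $\varphi(z)$ minus the integral of $\varphi$ over the Milnor fiber of $g$ at $z$. We use the following properties [11, 12].

* **(V1)** The operator $\Phi$ commutes with proper pushforward.
* **(V2)** One has $\Phi_{g_1+g_2}(\varphi_1\boxtimes\varphi_2)=\Phi_{g_1}\varphi_1\boxtimes\Phi_{g_2}\varphi_2$.
* **(V3)** The number $\Phi_g\operatorname{Eu}_Z(z)$ vanishes unless $dg(z)$ lies in the conormal variety of $Z$. It is $(-1)^{\dim Z}$ at a nondegenerate critical point on the smooth locus.

Write $\mathbb S^A$ for the symmetric matrices indexed by a finite set $A$. For a conic function $\varphi$ on $\mathbb S^A$ and general $S$, put
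$$\nu(\varphi)=\langle\varphi\,\mathbf 1\{\det K\ne0\};\operatorname{tr}(SK)\rangle .$$
A *bicone* is an irreducible closed variety $Y\subset\mathbb S^A\times V$ of pairs $(K,x)$ that is stable under scaling either factor and is not contained in $\{x=0\}$. It defines two conic functions on $V$:
$$\mathbf p(x)=\nu(\operatorname{Eu}_Y(\cdot,x)),\qquad\mathbf r(x)=\sum_{K\text{ invertible}}\Phi_\ell\operatorname{Eu}_Y(K,x).$$

To see that the sum is finite, take a Whitney stratification of $Y$ whose strata map submersively onto smooth subvarieties of $\mathbb S^A$, each with a constant zero pattern. A matrix $K$ contributes only if it is critical for $\ell$ on one of these subvarieties. This shows the following.

* **(F)** The contributing matrices with a given zero pattern lie in a finite set that does not depend on the entries of $S$ in the zero positions.

The *Segre product* of two bicones is the bicone
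$$Y_1*Y_2=\{(K_1\oplus K_2,\ x_1\otimes x_2):(K_i,x_i)\in Y_i\}.$$
It plays the role of the toric fiber product in [2]. The product $Y_1\times Y_2$ is also a bicone, with function $\mathbf r_1\boxtimes\mathbf r_2$ by (V2). Taking $A=\emptyset$ makes $\mathbb C^j$ a bicone with $\operatorname{cl}(\mathbf r)=(1+u)^j$. Let $p$ and $r$ denote the classes of $\mathbf p$ and $\mathbf r$.

**Theorem 3.1.** *For bicones $Y_1,Y_2$ and general $S$,*
$$\nu\big(\operatorname{Eu}_{Y_1*Y_2}(\cdot,0)\big)=\operatorname{Res}\big(r_1\,(r_2(\infty)-\bar r_2)\big).\tag{7}$$
*Moreover, every bicone $Y$ satisfies the identities (4), and*
$$\nu\big(\operatorname{Eu}_{\mathbb C^2*Y}(\cdot,0)\big)=2r(\infty)+r'(-1).\tag{8}$$

The proof rests on three lemmas. The first is a form of the known Euler characteristic formula [6, 16].

**Lemma 3.2.** *For an irreducible cone $Z\subset\mathbb S^A$, one has $\nu(\operatorname{Eu}_Z)=(-1)^{\dim Z}\operatorname{mld}(Z)$. For a conic function $\varphi$ and general $S$, one has $\nu(\varphi)=\sum_K\Phi_\ell\varphi(K)$.*

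*Proof.* We may assume that $Z_1=Z\cap\{\det=1\}$ is nonempty. By [16], the linear function $\operatorname{tr}(SK)$ has
$$(-1)^{\dim Z_1}\int_{Z_1\setminus H}\operatorname{Eu}_{Z_1}$$
critical points on the smooth locus of $Z_1$, where $H$ is a general level set. We may take the level zero, since the origin is not in the closure of $Z_1$ and Bertini's theorem applies. Now $Z_1$ is an unramified $|A|$-fold cover of $\mathbb PZ\setminus\{\det=0\}$. Its critical points correspond $|A|$-to-one, by rescaling, to those of $\ell|_Z$. This proves the first claim.

The conormal variety of $Z$ has the same dimension as $\mathbb S^A$, and its part over invertible matrices maps to $\mathbb S^A$ by $(K,\eta)\mapsto K^{-1}-\eta$. A general fiber is reduced and lies over the smooth locus. So (V3) gives the second claim for $\varphi=\operatorname{Eu}_Z$, and linearity gives it in general. ∎

**Lemma 3.3.** *For a bicone $Y$ and general $(S,\xi)\in\mathbb S^A\times V^*$, the covector $(d\ell(K),\xi)$ does not lie in the conormal variety of $Y$ at any point $(K,0)$.*

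*Proof.* The part of the conormal variety over $x=0$ has dimension less than $\dim(\mathbb S^A\times V)$. So its image under $(K,0;\eta,\xi)\mapsto(K^{-1}-\eta,\xi)$ is not dense. ∎

**Lemma 3.4.** *Let $g$ be holomorphic on a ball $U$ around $K_0$, let $B$ be a projective manifold, and let $\varphi$ be constructible on $U\times B$. Let $\mathcal N$ be a line bundle on $B$, and let $\sigma$ range over a base-point-free space of sections of $\mathcal N^*$. For almost all $\sigma$, every holomorphic function*
$$G=g+\sigma+(\text{terms of order at least two in the fiber})$$
*near the zero section of $U\times\mathcal N$ satisfies $\Phi_G\varphi=\mathbf 1\{\sigma=0\}\,\Phi_g\varphi$ on $\{K_0\}\times B$. On the left, $\varphi$ is pulled back to $U\times\mathcal N$.*

*Proof.* By (V1), resolution of singularities and induction on dimension, we may replace $\varphi$ by the constant function on a manifold on which $g-g(K_0)$ is zero or locally a monomial. Where $\sigma\ne0$, the function $G$ is a submersion.

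By Sard's theorem, near its zeros $\sigma$ is a coordinate independent of those in the monomial. In a fiber coordinate $\theta$ we have $G=g+\theta\zeta$ with $\zeta=\sigma+O(\theta)$. Use $\zeta$ as a coordinate in place of $\sigma$, and apply (V2) together with $\Phi_{\theta\zeta}1(0)=1$. ∎

*Proof of Theorem 3.1.* Let $\mathcal N=\mathcal O(-1,-1)$ on $B=\mathbb PV_1\times\mathbb PV_2$, and let $\varphi=\operatorname{Eu}_{Y_1}\boxtimes\operatorname{Eu}_{Y_2}$. The map $\pi:\mathcal N\to V_1\otimes V_2$ is proper, and it is an embedding off the zero section. So $\pi_*\varphi=\operatorname{Eu}_{Y_1*Y_2}+\eta$, with $\eta$ supported on $x=0$.

Apply $\Phi_{\ell+\sigma}$ along $x=0$, for a general bilinear form $\sigma$. The Euler obstruction contributes nothing, by Lemma 3.3. Lemmas 3.2 and 3.4 therefore give
$$\nu(\eta)=\int_{B\cap\{\sigma=0\}}\mathbf r_1\boxtimes\mathbf r_2 .$$
Lemma 3.2 and (V1) also give $\nu(\pi_*\varphi(\cdot,0))=\int_B\mathbf r_1\boxtimes\mathbf r_2$. Subtracting and using (5) proves (7).

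Lemma 3.2, applied to the pushforward of $\operatorname{Eu}_Y$ from $\mathbb S^A\times\mathbb PV$, gives $\operatorname{Res}p=\operatorname{Res}r$. Rotating $x$ acts freely on the part $x\neq0$ of the Milnor fiber at $(K,0)$. So Lemma 3.2, applied to $\operatorname{Eu}_Y(\cdot,0)$, gives $p(\infty)=r(\infty)$. Formula (7) for $\mathbb C*Y=Y$ reads $p(\infty)=r(\infty)-r(-1)$, whence $r(-1)=0$. Formula (7) for $\mathbb C^2*Y$ now gives (8). ∎

## 4. Rooted Subtrees

Let $A_v$ be the set of leaves below a vertex $v$. Let $Y_v\subset\mathbb S^{A_v}\times\mathbb C^{A_v}$ be the closure of the set of pairs $(K,x)$ with
$$K_{ij}=\theta_{\operatorname{lca}(i,j)}\,x_ix_j\qquad(i\ne j),$$
where $\operatorname{lca}$ denotes the most recent common ancestor, and the diagonal and the parameters $\theta$ are arbitrary. This bicone is stable under the translations $K\mapsto K+\kappa xx^{\mathsf T}$. Hence so is $E_v=\operatorname{Eu}_{Y_v}$. Define polynomials $D$ and $\Delta$ in $(K,x)$ by
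$$\det(K+\kappa xx^{\mathsf T})=D+\kappa\Delta .$$
For a function $\psi(K,x)$ that is conic in $K$, put
$$\mathbf p(\psi)(x)=\langle\psi(\cdot,x)\mathbf 1\{D\ne0\};\operatorname{tr}(SK)\rangle,$$
$$\mathbf q(\psi)(x)=\langle\psi(\cdot,x)\mathbf 1\{D=0,\ \Delta\ne0\};\operatorname{tr}(SK)\rangle .$$
Let $\mathbf p_v=\mathbf p(E_v)$ and $\mathbf q_v=\mathbf q(E_v)$, and let $\mathbf r_v$ be the function $\mathbf r$ of $Y_v$.

We choose $S$ with algebraically independent entries, block by block from the leaves upward. Each new set of entries avoids the null sets determined by the earlier choices, including those from Lemma 3.4.

**Theorem 4.1.** *The classes of $\mathbf p_v,\mathbf q_v,\mathbf r_v$ are the polynomials $p_v,q_v,r_v$ of Section 1.*

In the next four lemmas, $v$ has children $c=1,\dots,d$ for which the theorem holds. The subscript $\hat c$ refers to all children other than $c$. Thus $Y_{\hat c}=\prod_{j\ne c}Y_j$ has Euler obstruction $E_{\hat c}$, and $K_{\hat c}=\bigoplus_{j\ne c}K_j$. Bold letters $\mathbf P,\mathbf Q,\mathbf R,\mathbf W,\mathbf P_c,\dots$ denote the expressions of Section 1 formed with external products of functions. By (C1), their classes are $P,Q,R,W,P_c,\dots$.

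**Lemma 4.2.** *On the set $x\ne0$ we have $E_v=\psi_0+\sum_c(\psi_c+\psi_c^\circ)$, where:*

* *$\psi_0$ is the pushforward of $\boxtimes_cE_c$ along $\big((K_c,x_c)_c,\theta\big)\mapsto\big(\bigoplus K_c+\theta xx^{\mathsf T},x\big)$, with $\theta\in\mathbb C$;*
* *$\psi_c$ equals $E_c(K_c,x_c)\,E_{\hat c}(K_{\hat c},y)$ at $x=(x_c,0)$ and $K=\begin{pmatrix}K_c&x_cy^{\mathsf T}\\ yx_c^{\mathsf T}&K_{\hat c}\end{pmatrix}$, and is zero elsewhere;*
* *$\psi_c^\circ$ equals $E_c(K_c,x_c)\,\eta_c(K_{\hat c})$ at $x=(x_c,0)$ and $K=K_c\oplus K_{\hat c}$, and is zero elsewhere, for a conic function $\eta_c$ with $\nu(\eta_c)=\gamma_c$.*

*Proof.* On the open subset $x_c\ne0$ of $Y_v$, the block of $K$ between $c$ and $\hat c$ is $x_cy^{\mathsf T}$ for a unique vector $y$. The other off-diagonal blocks are $x_iy_j^{\mathsf T}$. The pair $(x_{\hat c},y)$ therefore identifies this open set with
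$$(Y_c\cap\{x_c\ne0\})\times(\mathbb C^2*Y_{\hat c}).$$
Where $x_{\hat c}\ne0$, we have $y=\theta x_{\hat c}$, and $Y_v$ is locally $\prod Y_j\times\mathbb C$. Translating each diagonal block by $-\theta x_jx_j^{\mathsf T}$ shows that $E_v=\psi_0$ there. Where $x_{\hat c}=0$ and $y\ne0$, we have $E_v=\psi_c$ in the same way.

Where $x_{\hat c}=y=0$, both $\psi_0$ and $\psi_c$ equal $E_c\boxtimes E_{\hat c}(\cdot,0)$. So we take $\eta_c=\operatorname{Eu}_{\mathbb C^2*Y_{\hat c}}(\cdot,0)-2E_{\hat c}(\cdot,0)$ and apply Theorem 3.1. ∎

Put $t_c=x_c^{\mathsf T}Sx_c$ and $t=x^{\mathsf T}Sx$. Define $\mathbf g_c$ like $\mathbf q_c$, but with the condition $\{\Delta=0,\ D\ne0\}$. By translation invariance, $\mathbf g_c$ vanishes where $t_c\ne0$. A matrix with $\Delta\ne0$ is uniquely of the form
$$K_c=K_c^0+\kappa_cx_cx_c^{\mathsf T},\qquad\det K_c^0=0,\qquad\kappa_c=D/\Delta .\tag{9}$$
It follows that
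$$\mathbf p_c=\mathbf g_c-\mathbf 1\{t_c\ne0\}\,\mathbf q_c,\qquad\langle E_c\mathbf 1\{\Delta\ne0\};\operatorname{tr}(SK_c)\rangle=\mathbf 1\{t_c=0\}\,\mathbf q_c.\tag{10}$$

Let $s_c$ be the class of $\mathbf 1\{t_c\ne0\}\mathbf q_c$. These classes will cancel from the final formula. Let $\mathbf w_c$ be the pullback of $\mathbf g_c-\mathbf q_c$ to the cone $\{(x_c,\tau_c):\tau_c^2=t_c\}$. By (10), its pushforward to $\mathbb C^{A_c}$ is $\mathbf p_c-\mathbf q_c$, so its class is $p_c-q_c$. The linear forms in $x_c$ are free for $\mathbf w_c$.

**Lemma 4.3.** *The projective classes of $(\mathbf p+\mathbf q)(\psi_0)$ and $\mathbf q(\psi_0)$ are, respectively,*
$$\Big[\big(1-\tfrac1k\big)(P+Q)+\sum_c\Big(\tfrac{p_c+q_c}{k}\bar P_c+\big(\tfrac{p_c}k+s_c\big)\bar Q_c\Big)\Big],$$
$$\Big[Q-\frac{P-W}k+\sum_c\Big(\big(\tfrac{p_c}k+s_c\big)\bar P_c-\big(\tfrac{p_c-q_c}k+s_c\big)\bar W_c\Big)\Big].$$

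*Proof.* The matrix $\bigoplus K_c$ has invariants $D_\bullet=\prod D_c$ and $\Delta_\bullet=\sum_c\Delta_c\prod_{j\ne c}D_j$. The conditions $\{D_\bullet\ne0\}$ and $\{D_\bullet=0,\ \Delta_\bullet\ne0\}$ have transforms $\mathbf P$ and $\mathbf Q$. After adding $\theta xx^{\mathsf T}$, the invariants are $(D_\bullet+\theta\Delta_\bullet,\ \Delta_\bullet)$. Whether both vanish does not depend on $\theta$, so
$$(\mathbf p+\mathbf q)(\psi_0)=\mathbf 1\{t=0\}(\mathbf P+\mathbf Q).$$

In $\mathbf q(\psi_0)$, the part with $\theta=0$ contributes $\mathbf Q$. If $\theta\ne0$, then all $K_c$ are invertible. Let $J$ be the set of children with $\Delta_c\ne0$. In the coordinates (9), the condition $D=0$ reads $\theta^{-1}+\sum_{c\in J}\kappa_c^{-1}=0$. So $J$ contributes $\prod_{c\in J}\mathbf q_c\prod_{c\notin J}\mathbf g_c$ times the number in Lemma 2.2 for $(t,(t_c)_{c\in J})$.

Sum over $J$, using that $\mathbf g_c\ne0$ forces $\tau_c=0$. The result is
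$$\mathbf q(\psi_0)=\mathbf Q-\mathbf 1\{t\ne0\}\mathbf P+\mathbf W-\tfrac12\mathbf 1\{t=0\}\mathbf W-\tfrac12\sum_{(\tau_c)}\mathbf 1\Big\{t=\Big(\sum_c\tau_c\Big)^2\Big\}\prod_c\mathbf w_c .$$

Now apply Proposition 2.1(b) to each term, with $\omega$ given by the off-diagonal blocks of $S$. For the equation $t=0$, the classes $f_c^\times$ of $\mathbf p_c$, $\mathbf q_c$ and $\mathbf p_c-\mathbf q_c$ are $-s_c$, $s_c$ and $-2s_c$. In the last term $f_c^\times=0$, since $t_c-\tau_c^2$ vanishes on the support of $\mathbf w_c$. Collecting terms gives both formulas. ∎

**Lemma 4.4.** *The projective classes of $(\mathbf p+\mathbf q)(\psi_c)$ and $\mathbf q(\psi_c)$ are, respectively,*
$$\big[(p_c+q_c)\bar P_c+(q_c-s_c)\bar Q_c\big]\qquad\text{and}\qquad\big[(q_c-s_c)\bar P_c+s_c\bar W_c\big].$$

*Proof.* On the support of $\psi_c$,
$$D=D_cD_{\hat c}-\Delta_c\Delta_{\hat c},\qquad\Delta=\Delta_cD_{\hat c},$$
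where $\Delta_{\hat c}$ is evaluated at $y$. If $D_{\hat c}\ne0$, then $(D,\Delta)\ne0$ exactly when $(D_c,\Delta_c)\ne0$. If $D_{\hat c}=0$, the condition is $\Delta_c\Delta_{\hat c}\ne0$. With $\xi(y)=2x_c^{\mathsf T}Sy$, equation (10) gives
$$(\mathbf p+\mathbf q)(\psi_c)=(\mathbf p_c+\mathbf q_c)\,\hat{\mathbf P}_c(\xi)+\mathbf 1\{t_c=0\}\,\mathbf q_c\,\hat{\mathbf Q}_c(\xi).$$
Proposition 2.1(a) yields the first formula.

The condition $\{D=0,\ \Delta\ne0\}$ says that $\Delta_c\ne0$, that $K_{\hat c}$ is invertible, and that $\kappa_c=\sum_{j\ne c}y_j^{\mathsf T}K_j^{-1}y_j$. Hence $\mathbf q(\psi_c)=\mathbf q_c\prod_{j\ne c}G_j$, where
$$G_j=\big\langle E_j\,\mathbf 1\{\det K_j\ne0\};\ \operatorname{tr}(SK_j)+2x_c^{\mathsf T}Sy_j+t_c\,y_j^{\mathsf T}K_j^{-1}y_j\big\rangle$$
is taken over all $(K_j,y_j)$. If $t_c=0$, then $G_j=\hat{\mathbf p}_j(\xi)$. This gives the term $(q_c-s_c)\bar P_c$.

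Suppose that $t_c=\tau_c^2\ne0$. The locus $y_j=0$ contributes $\mathbf w_j(0)$ to $G_j$. Consider a punctured line $y_j=\lambda z$, and put $\beta=x_c^{\mathsf T}Sz$ and $t_j=z^{\mathsf T}Sz$. The matrices with $\Delta=0$ contribute $-\mathbf g_j(z)\mathbf 1\{\beta\ne0\}$.

For the other matrices, write $K_j=K_j^0+\kappa zz^{\mathsf T}$ and $\lambda=\kappa\mu$ with $\kappa,\mu\in\mathbb C^*$. The function in the bracket becomes
$$\operatorname{tr}(SK_j^0)+\kappa\,(t_j+2\beta\mu+t_c\mu^2).$$
So these matrices contribute $\mathbf q_j(z)$ times the number of distinct nonzero roots of the quadratic. This is the number of square roots $\tau_j$ of $t_j$ with $\beta\ne\tau_c\tau_j$.

Thus $G_j$ is the value of $\hat{\mathbf w}_j$ at the linear form $(z,\tau_j)\mapsto x_c^{\mathsf T}Sz-\tau_c\tau_j$. Pull $\mathbf 1\{t_c\ne0\}\mathbf q_c$ back to the double cover $\tau_c^2=t_c$, apply Proposition 2.1(a) once for each $j$, and divide by two. This gives the term $s_c\bar W_c$. ∎

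**Lemma 4.5.** *The projective class of $\mathbf r_v$ has the form (3) for some integer $\alpha$.*

*Proof.* Let $B$ be the blow-up of $\mathbb P(\mathbb C^{A_v})$ along the disjoint subspaces $\mathbb P(\mathbb C^{A_c})$. The $c$-th exceptional divisor consists of pairs of directions $(x_c,y)$. The off-diagonal blocks of $xx^{\mathsf T}$ span a line bundle $\mathcal N$ on $B$. Its dual is generated by the sections coming from the off-diagonal blocks of $S$. There is a natural proper map
$$\pi:\prod_c\mathbb S^{A_c}\times\mathcal N\longrightarrow\mathbb S^{A_v}\times\mathbb P(\mathbb C^{A_v}).$$

Let $\varphi$ be $\boxtimes_cE_c$ off the exceptional divisors, and $E_c(K_c,x_c)E_{\hat c}(K_{\hat c},y)$ on the $c$-th one. Near that divisor, $\varphi$ does not depend on the normal coordinate. By the proof of Lemma 4.2, $E_v-\pi_*\varphi$ is a sum of functions $E_c\boxtimes\tilde\eta_c$ supported on $x_{\hat c}=y=0$. By Theorem 3.1,
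$$\nu(\tilde\eta_c)=2R_c(\infty)+\gamma_c-\operatorname{Res}R_c .$$

We first sum over block diagonal matrices $K$. By (F), the relevant ones lie in a finite set fixed before the off-diagonal blocks of $S$ are chosen. At such a matrix, $\log\det$ has zero derivative in the off-diagonal block directions. So Lemma 3.4 applies to $G=\ell\circ\pi$.

By (V1), (V2) and Lemma 3.2, the contribution of these matrices to $\mathbf r_v$ is $\mathbf R\,\mathbf 1\{t=\sum t_c\}$ away from the subspaces $\mathbb C^{A_c}$. At $x=(x_c,0)$, with $\xi(y)=2x_c^{\mathsf T}Sy$, it is
$$\mathbf r_c(x_c)\Big(\int_{\mathbb P(\ker\xi)}\mathbf R_c+\nu(\tilde\eta_c)\Big)=\mathbf r_c(x_c)\big(\mathbf R_c(0)+\hat{\mathbf R}_c(\xi)+\gamma_c\big).$$
The total is $\mathbf R\,\mathbf 1\{t=\sum t_c\}+\sum_c\mathbf r_c\,(\hat{\mathbf R}_c(\xi)+\gamma_c)$. By Proposition 2.1, its projective class is the bracket in (3).

Finitely many other matrices $K$ contribute. If $K$ has at least two nonzero blocks above the diagonal, then it determines the direction of $x$, and it contributes a multiple of $u$. Otherwise only one such block is nonzero, say that between the children $1$ and $2$. The possible directions of $x$ then form a line.

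If $d=2$, these lines are the fibers of a $\mathbb P^1$-bundle over an open subset of $Y_1*Y_2$. Both $E_v$ and $\ell$ are pulled back from the base. So $K$ contributes a multiple of $u^2+2u$.

If $d\ge3$, take a point $x$ of the line with $x_1,x_2\ne0$. There $Y_v$ is locally $\prod Y_c\times\mathbb C$, with diagonal blocks $K_c$ and off-diagonal blocks $\theta x_ix_j^{\mathsf T}$, where $\theta\neq0$. The component of $d\ell$ on the third factor, at $(K_3,0)$, is $\big(d\ell(K_3),\,-2\theta(Sx)_{A_3}\big)$. By (F), we can fix $K$ and $x$ before choosing the block of $S$ between $A_3$ and $A_1\cup A_2$. Lemma 3.3 then shows that $d\ell$ is not in the conormal variety. This condition is Zariski open on the line. By (V3), only finitely many of its points contribute, and we obtain a multiple of $u$. ∎

*Proof of Theorem 4.1.* For a leaf, $Y_v=\mathbb C\times\mathbb C$. The three functions are $-1$, $\mathbf 1\{x\ne0\}$ and $-1$, and they have the stated classes.

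For an internal vertex, use Lemma 4.2. On the support of $\psi_c^\circ$ we have $(D,\Delta)=(D_c,\Delta_c)D_{\hat c}$, so this summand contributes $\gamma_c\mathbf p_c$ and $\gamma_c\mathbf q_c$. Add the formulas of Lemmas 4.3 and 4.4. All terms containing $s_c$ cancel, and $\mathbf q_v(0)=0$, so we obtain (1) and (2). Lemma 4.5 gives (3), and Theorem 3.1 gives (4). ∎

## 5. ML-Degree of Latent Tree Models

Deleting an edge of $T$ leaves two subtrees, rooted at its endpoints. Let $(p_1,q_1,r_1)$ and $(p_2,q_2,r_2)$ be their triples.

**Theorem 5.1.** *For every edge of $T$,*
$$\operatorname{mld}(\mathcal M_T)=(-1)^{n+|E(T)|}\operatorname{Res}\big(p_1\bar p_2+q_1\bar q_2-r_1\bar r_2\big).$$

*Proof.* Split the parameter of the chosen edge into two factors, and let $x_i$ be the path product from its midpoint to the leaf $i$. This identifies $X_T$ with $Y_1*Y_2$, the tensor being the off-diagonal block of $K$. By Lemma 3.2, we must compute $\nu(\operatorname{Eu}_{X_T})$.

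Write a nonzero off-diagonal block as $x_1y^{\mathsf T}$ and integrate over the direction of $x_1$. The integrand is $\mathbf p(\psi_1)$ for a vertex with two children, with the part $y=0$ removed. Here $W_1=p_2-q_2$, so Lemma 4.4 shows that $\mathbf p(\psi_1)$ has projective class $[p_1\bar p_2+q_1\bar q_2]$. These matrices therefore contribute
$$\operatorname{Res}(p_1\bar p_2+q_1\bar q_2)-p_2(\infty)\operatorname{Res}p_1 .$$
By (7), the block diagonal matrices contribute $r_2(\infty)\operatorname{Res}r_1-\operatorname{Res}(r_1\bar r_2)$. Add the two expressions and use (4). ∎

*Proof of Theorem 1.3.* Apply Theorem 5.1 to the root edge, with the root leaf as the second subtree. Then $\bar p_2=\bar r_2=-1+\frac1{1+h}$ and $\bar q_2=-\frac1{1+h}$. Every $f\in\mathbb Z[u]$ satisfies $\operatorname{Res}\frac f{1+h}=f(\infty)-f(-1)$. By (4), the residue in Theorem 5.1 equals $q_o(-1)-p_o(-1)$.

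Using partial products, a vertex with $d$ children needs $O(d)$ multiplications and expansions of series of length $O(n)$. This gives the bound $O(n^3)$. ∎

**Remark 5.2.** Over a vector $x$ with nonzero entries, the fiber of $Y_o$ is a diagonal rescaling of the linear space of the Brownian motion tree model. By Lemma 3.2, the coefficient of $u^{n-1}$ in $p_o$ is, up to sign, the reciprocal ML-degree of that model. The sums over $c$ in (1) and (2) do not affect leading coefficients. Inductively, those of $p_v$ and $q_v$ are opposite, and that of $p_v$ is $1+d-2^d$ times the product of those of the $p_c$. This recovers the formula of [2].

*Proof of Corollary 1.4(a).* Let $d=n-1\ge3$. Then
$$P=R=(-1-u)^d,\qquad Q=du(-1-u)^{d-1},\qquad W=(-1-2u)^d .$$
The sums over $c$ in (1), (2) and (3) have polar parts $-2du$, $2du$ and $0$. Theorem 5.1 at the root edge gives
$$\operatorname{mld}(\mathcal M_T)=\operatorname{Res}\frac{-h(p_o-r_o)-q_o}{1+h}=-2d+\operatorname{Res}\Big(\frac{(1-h)(P-W)}{(1+h)k}-\frac Qk\Big).$$
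The last function has residue $2$ at $h=-1$, residue $\frac32(1-3^d)+d$ at $h=-\frac12$, and no residue at infinity. Hence the ML-degree is $\frac32(3^d-1)-3d-2=(3^n-6n-1)/2$. ∎

*Proof of Corollary 1.4(b).* Let $(p_m,q_m,r_m)$ be the triple of the rooted caterpillar with $m\ge2$ non-root leaves. For $m=2$ it is $(-(1+u)^2,\ u^2,\ -(1+u)^2)$. If $r_m=e_m(1+u)^2$, then the bracket in (3) for the next vertex is $-e_m(u^2+2u)$. So every $r_m$ has this form, with $2e_m=\operatorname{Res}p_m$.

Put $a_m=[p_m]$ and $\rho_m=p_m(-1)-q_m(-1)=(-1)^{m+1}M_{m+1}$. When one of two children is a leaf, (1) and (2) simplify to
$$a_{m+1}=-a_m-uq_m-2\rho_mu,\qquad q_{m+1}=\frac{a_m+uq_m-\rho_m+e_m}{1+h}-q_m+2\rho_mu .$$
Taking residues in the first equation gives $e_{m+1}=-e_m-\rho_m$.

Let $a,q,e,\rho$ be the generating functions of these sequences with weights $(-z)^{m-2}$, and put $y=-z/(1-z)$. The recurrences become
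$$a+yuq=(1-y)a_2-2yu\rho,\qquad e=y-1-y\rho,$$
$$q-\frac{y\,(a+uq-\rho+e)}{1+h}=(1-y)u^2+2yu\rho .$$
Eliminating $a$ and $e$ gives
$$\big(h(1+h)-y(1-y)\big)\,q=(1-y)\Big(\frac{(1+h)\big(1-y(1+h)\big)}{h}+y(2+h)\rho\Big).$$

We apply the kernel method [14]. The Schröder series satisfies $(1-z)s-zs^2=1$ [13], so the substitution $h=-1-ys$ annihilates the left side. It is legitimate because the coefficients of $q$ are regular at $h=-1$. Therefore
$$\sum_{n\ge3}M_nz^{n-3}=-\rho=\frac{s\,(1+y^2s)}{1-y^2s^2},$$
which is the stated series. ∎

## References

1. P. Aluffi, M. Marcolli, *Algebro-geometric Feynman rules*, Int. J. Geom. Methods Mod. Phys. 8 (2011).
2. T. Boege, J. I. Coons, C. Eur, A. Maraj, F. Röttger, *Reciprocal maximum likelihood degrees of Brownian motion tree models*, Le Matematiche 76 (2021); arXiv:2009.11849.
3. J.-L. Brylinski, *Transformations canoniques, dualité projective, théorie de Lefschetz, transformations de Fourier et sommes trigonométriques*, Astérisque 140–141 (1986).
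4. J. I. Coons, S. Cox, A. Maraj, I. Nometa, *Maximum likelihood degrees of Brownian motion tree models: star trees and root invariance*, preprint (2024).
5. Y. Dagan, C. Daskalakis, A. V. Kandiros, *EM's convergence in Gaussian latent tree models*, arXiv:2211.11904.
6. S. Di Rocco, L. Gustafsson, L. Schaffler, *Gaussian likelihood geometry of projective varieties*, arXiv:2208.12560.
7. M. Drton, S. Sullivant, *Algebraic statistical models*, Statist. Sinica 17 (2007).
8. M. Kwieciński, *Formule du produit pour les classes caractéristiques de Chern–Schwartz–MacPherson et homologie d'intersection*, C. R. Acad. Sci. Paris 314 (1992).
9. D. Leung, M. Drton, *Algebraic tests of general Gaussian latent tree models*, arXiv:1810.11526.
10. R. MacPherson, *Chern classes for singular algebraic varieties*, Ann. of Math. 100 (1974).
11. D. Massey, *The Sebastiani–Thom isomorphism in the derived category*, Compositio Math. 125 (2001).
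12. L. Maxim, J. Schürmann, *Constructible sheaf complexes in complex geometry and applications*, in Handbook of Geometry and Topology of Singularities III, Springer (2022).
13. The On-Line Encyclopedia of Integer Sequences, A006318.
14. H. Prodinger, *The kernel method: a collection of examples*, Sém. Lothar. Combin. 50 (2004).
15. J. I. Rodriguez, B. Wang, *The maximum likelihood degree of mixtures of independence models*, SIAM J. Appl. Algebra Geom. 1 (2017).
16. J. Seade, M. Tibăr, A. Verjovsky, *Global Euler obstruction and polar invariants*, Math. Ann. 333 (2005).
17. N. Shiers, P. Zwiernik, J. Aston, J. Q. Smith, *The correlation space of Gaussian latent tree models and model selection without fitting*, Biometrika 103 (2016).
18. B. Sturmfels, C. Uhler, P. Zwiernik, *Brownian motion tree models are toric*, Kybernetika 56 (2020).
19. J.-L. Verdier, *Spécialisation des classes de Chern*, Astérisque 82–83 (1981).
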